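# The Price of a Feasible Candidate Solution in Linear Stochastic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stability of Stochastic Model Predictive Control can be deduced from a bound $\varepsilon_f$ on the probability that the shifted candidate solution becomes infeasible. For linear systems with bounded i.i.d. additive disturbances, the tightening needed to guarantee this bound for every feasible input sequence is determined up to an explicit margin. A necessary condition is given that involves only single chance constraints. It becomes sufficient, and robust recursive feasibility is preserved, once the feasible set is rounded by this margin. For symmetric log-concave disturbances and $\varepsilon_f\le 1/2$, the required tightening is, up to the margin, the robust tightening for the *intersection* of all closed convex confidence regions. The existing design uses an entire confidence region. In the worst case, the margin cannot be reduced by any constant factor. In an example with $d$ slow, independent loops, every design that only tightens right-hand sides loses a factor of order $\varepsilon_f d$ in the extent of the feasible region along one direction.

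## I. Introduction

Stability proofs in Model Predictive Control (MPC) usually compare the optimal input sequence with a candidate obtained by shifting the previous one. In Stochastic MPC (SMPC), the probabilistic tubes of [2] keep this candidate feasible for every disturbance, as in Robust MPC [4]. The first step constraint of [3] guarantees only that some solution exists, which yields a larger feasible region.

Lorenzen, Dabbene, Tempo and Allgöwer [1] connect these designs through the probability $\varepsilon_f$ that the candidate fails. They choose a $1-\varepsilon_f$ confidence region for the disturbance and tighten the constraints robustly against it. The parameter $\varepsilon_f$ then trades a bound on the convergence time against the size of the feasible region. Their construction is sufficient, and it leaves open how much of the feasible region must be given up for a given $\varepsilon_f$. The difficulty is that feasibility of the candidate is a joint chance constraint over all rows and prediction steps, imposed on the very set being designed.

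The underlying property is invariance with a given probability, studied for ellipsoids by Cannon, Kouvaritakis and Wu [6]. Schaich and Cannon [7] optimize a parametrized confidence region to enlarge the resulting invariant set. A related notion, which constrains the marginal distribution at every future time, is treated in [8]–[10] through Chebyshev bounds and confidence regions. Gao, Johansson and Xie [11] compute maximal probabilistic invariant sets by a backward recursion, which they implement by discretizing the state space. Calafiore [12] recently avoided Boole's inequality by calibrating one joint region for the whole error trajectory. Other schemes secure feasibility by changing the initialization [13]. To our knowledge, none of these works gives matching lower and upper bounds on the tightening required by the candidate property of [1].

The main contribution of this paper is such a pair of bounds. As in [1], the feedback gain is fixed and the candidate property is required of every feasible input sequence.

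- For every distribution admitted in [1], the joint chance constraint is equivalent, up to a margin $\delta$, to single chance constraints *at the same level* $\varepsilon_f$ (Theorem 1). The equivalence holds with or without robust recursive feasibility.
- For symmetric log-concave disturbances and $\varepsilon_f\le1/2$, the optimal tightening is a sum of scalar quantiles, up to $\delta$ (Corollary 1). If the quantiles stay of order one over a time constant of $\tau$ samples, this sum is of order $\tau$. The margin is of order $\sqrt\tau$ up to logarithms.
- In the worst case, the margin is optimal including its leading constant (Theorem 2).
- The bound cannot in general be approached by a better confidence region, or by any other choice of right-hand sides (Theorem 3).

The construction replaces the fixed confidence region by a half-space that depends on the planned inputs. This idea is Blackwell's approachability argument [14] in its potential-based form [15]. The exponential potential and the use of random signs in the lower bound come from prediction with expert advice [15].

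Section II states the problem. Section III derives the necessary condition, the rounding step and the algorithm. Optimality, stability and the limits of existing designs are treated in Section IV. Section V covers Gaussian disturbances and a numerical example, and Section VI concludes.

*Notation:* The $j$-th row of a matrix $F$ is $F_j$, the spectral radius is $\rho(\cdot)$, and $\|x\|_M^2=x^\top Mx$. The Minkowski sum is $\oplus$. The support function is $\sigma_C(\xi)=\sup_{y\in C}\xi^\top y$, with $\sigma_\emptyset=-\infty$. A statement holds with probability at least $p$ if it holds on an event of probability at least $p$.

## II. Problem Setup

### A. System Dynamics and Constraints

The setting is that of [1]. The system is

$$x_{k+1}=Ax_k+Bu_k+B_ww_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $w_k\in\mathbb R^{m_w}$. The following assumption holds everywhere except in Section V.

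**Assumption 1 (Bounded Disturbance).** The $w_k$ are i.i.d. with zero mean. Their support $\mathbb W$ is compact and convex, and hence contains $0$.

The constraints are

$$\mathbb P\{H_jx_{k+1}\le h_j\mid x_k\}\ge1-\varepsilon_j\ \text{ for all } j,\qquad Gu_k\le g. \tag{2}$$

For $\varepsilon\in[0,1)$, define the directional quantile

$$q_\varepsilon(\theta)=\min\{t\mid \mathbb P\{\theta^\top w\le t\}\ge1-\varepsilon\}.$$

We fix $\varepsilon_f\in[0,1)$ and write $q=q_{\varepsilon_f}$.

Let $T\ge1$ be the horizon and let $A_{cl}=A+BK$ be Schur. A *plan* is a pair $(x,\mathbf c)$ with $\mathbf c=(c_0,\dots,c_{T-1})$, extended by $c_l=0$ for $l\ge T$. Its nominal states and inputs are

$$z_0=x,\qquad z_{l+1}=A_{cl}z_l+Bc_l,\qquad v_l=Kz_l+c_l.$$

Put $\eta_j=h_j-q_{\varepsilon_j}(B_w^\top H_j^\top)$. The input $u_k=v_0$ satisfies (2) at $x_k=x$ exactly when $Hz_1\le\eta$ and $Gv_0\le g$. We collect these $r$ inequalities as

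$$Fx+Dc_0\le b. \tag{3}$$

The impulse response of row $j$ is $\theta_{j,l}=(F_jA_{cl}^lB_w)^\top$.

### B. Schemes and the Candidate Solution

In these coordinates, the candidate solution of [1, Definition 3] is the plan

$$(z_1+B_ww,\ \mathbf c^+),\qquad \mathbf c^+=(c_1,\dots,c_{T-1},0).$$

To obtain bounds for all designs, we identify an online optimization problem with its set of feasible plans.

**Definition 1 (Scheme).** A scheme is any set $S$ of plans. Its slices are $S(\mathbf c)=\{x\mid(x,\mathbf c)\in S\}$, and its feasible region is $X(S)=\bigcup_{\mathbf c}S(\mathbf c)$. The scheme is

- *admissible for $b$* if all its plans satisfy (3);
- *recursively feasible* if $z_1+B_ww\in X(S)$ for all its plans and all $w\in\mathbb W$;
- *persistent* if, for each of its plans, $z_1+B_ww\in S(\mathbf c^+)$ with probability at least $1-\varepsilon_f$.

Persistence is the conclusion of [1, Proposition 3], and recursive feasibility is that of [1, Proposition 4]. There they concern two different sets, before and after the first step constraint is added. Our construction gives both properties for one set. Our explicit lower bounds use only admissibility and persistence.

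## III. Constraint Tightening and Rounded Stochastic MPC Algorithm

We first derive a necessary condition for persistence. We then show that a rounding step makes it sufficient and bound the size of that step.

### A. Necessary Constraint Tightening

**Definition 2 (Quantile Invariance).** A scheme $S$ is quantile invariant if it is convex and each of its plans satisfies

$$\xi^\top z_1+q(B_w^\top\xi)\le\sigma_{S(\mathbf c^+)}(\xi)\qquad\text{for all }\xi\in\mathbb R^n. \tag{4}$$

Condition (4) asks that each half-space containing $S(\mathbf c^+)$, taken on its own, contain the successor with probability at least $1-\varepsilon_f$. For $\xi=0$ it says that $S(\mathbf c^+)$ is nonempty.

**Lemma 1 (Convex Hull).** If $S$ is persistent, then $\operatorname{conv}S$ is quantile invariant. Taking the convex hull preserves admissibility and recursive feasibility.

*Proof.* For a plan in $S$, the inequality $\xi^\top(z_1+B_ww)\le\sigma_{S(\mathbf c^+)}(\xi)$ holds with probability at least $1-\varepsilon_f$. This gives (4) for that plan.

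Now let $(x,\mathbf c)=\sum_i t_i(x^i,\mathbf c^i)$ be a convex combination of plans in $S$. Then $z_1=\sum_it_iz_1^i$, and

$$\bigoplus_i t_iS(\mathbf c^{i+})\subseteq(\operatorname{conv}S)(\mathbf c^+).$$

Averaging the inequalities (4) proves the first claim. The second follows from linearity and $X(\operatorname{conv}S)=\operatorname{conv}X(S)$. ∎

**Proposition 1 (Lower Bound).** Let $S$ be admissible for $b$ and either persistent or quantile invariant. Then each of its plans satisfies

$$F_jz_l+D_jc_l\le b_j-\sum_{i=0}^{l-1}q(\theta_{j,i})\qquad\text{for all }j\text{ and all }l\ge0. \tag{5}$$

*Proof.* By Lemma 1 we may assume quantile invariance. For $l=0$, (5) is (3). Suppose (5) holds at step $l$ for all plans in $S$. For $y\in S(\mathbf c^+)$, the plan $(y,\mathbf c^+)$ has $l$-th nominal state $z_{l+1}+A_{cl}^l(y-z_1)$. Therefore

$$F_jz_{l+1}+D_jc_{l+1}+F_jA_{cl}^l(y-z_1)\le b_j-\sum_{i=0}^{l-1}q(\theta_{j,i}).$$

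Take the supremum over $y$ and apply (4) with $\xi^\top=F_jA_{cl}^l$. ∎

### B. Rounding the Feasible Set

Quantile invariance does not imply persistence. Near a corner of $S$, many half-spaces can be violated, and their risks accumulate. We remove the corners by adding a smooth set.

**Definition 3 (Rounding Set).** Let $\Phi,\tilde\Phi:\mathbb R^n\to\mathbb R$ be convex, differentiable and coercive, with $\Phi(0)=0$. The set $E=\{e\mid\Phi(e)\le1\}$ is a rounding set if

$$\Phi(e+B_ww)\le\tilde\Phi(e)+\nabla\tilde\Phi(e)^\top B_ww\qquad\text{for all }e\in\mathbb R^n,\ w\in\mathbb W, \tag{6a}$$

$$\tilde\Phi(A_{cl}e)<1\qquad\text{for all }e\in E. \tag{6b}$$

We write $S\oplus E=\{(x+e,\mathbf c)\mid(x,\mathbf c)\in S,\ e\in E\}$. A rounding set depends neither on $S$ nor on $\varepsilon_f$ or $T$.

**Proposition 2 (From Single to Joint Chance Constraints).** Let $S$ be quantile invariant and let $E$ be a rounding set with $Fe\le\delta$ on $E$. Then:

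1. $S\oplus E$ is persistent.
2. If $S$ is recursively feasible, so is $S\oplus E$.
3. If $S$ is admissible for $b-\delta$, then $S\oplus E$ is admissible for $b$.

*Proof.* Take $(x,\mathbf c)\in S$ with nominal successor $z_1$, and take $e_0\in E$. The plan $(x+e_0,\mathbf c)$ has nominal successor $y=z_1+A_{cl}e_0$.

The closure $C$ of $S(\mathbf c^+)$ is nonempty and convex. By coercivity, some $s^*\in C$ minimizes $\tilde\Phi(y-s)$ over $s\in C$. Put

$$e=y-s^*,\qquad \xi=\nabla\tilde\Phi(e).$$

The optimality condition gives $\sigma_C(\xi)=\xi^\top s^*$. Hence (4) yields

$$q(B_w^\top\xi)\le\xi^\top(s^*-z_1)=\xi^\top(A_{cl}e_0-e).$$

The vector $\xi$ does not depend on $w$. Thus $\xi^\top B_ww\le q(B_w^\top\xi)$ with probability at least $1-\varepsilon_f$. On this event, (6a), convexity of $\tilde\Phi$ and (6b) give

$$\Phi(e+B_ww)\le\tilde\Phi(e)+\xi^\top(A_{cl}e_0-e)\le\tilde\Phi(A_{cl}e_0)<1.$$

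So $y+B_ww-s^*$ lies in the interior of $E$. Since $s^*$ is a limit of points in $S(\mathbf c^+)$, it follows that $y+B_ww\in S(\mathbf c^+)\oplus E$. This proves 1.

Taking $w=0$ in (6a) and using (6b) shows that $A_{cl}E\subseteq E$. If $S$ is recursively feasible, then for all $w\in\mathbb W$

$$y+B_ww=(z_1+B_ww)+A_{cl}e_0\in X(S)\oplus E=X(S\oplus E).$$

This proves 2, and 3 is immediate. ∎

The number of facets of $S$ plays no role in this proof. A first step constraint of any complexity therefore requires no additional margin.

### C. Size of the Rounding Set

The simplest rounding set is an ellipsoid. Suppose that $M\succ0$ satisfies

$$A_{cl}^\top MA_{cl}\preceq\alpha M,\qquad \beta:=\max_{w\in\mathbb W}\|B_ww\|_M^2<1-\alpha. \tag{7}$$

Then $\Phi=\|\cdot\|_M^2$ and $\tilde\Phi=\Phi+\beta$ satisfy (6). The usual triangle inequality test for robust invariance of this ellipsoid requires the much stronger condition $\beta\le(1-\sqrt\alpha)^2$.

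The next construction adapts the set to the constraint rows. Choose $\alpha\in(\rho(A_{cl})^2,1)$ and put $\mu_{j,l}=\max_{w\in\mathbb W}|\theta_{j,l}^\top w|$. Let $V_j$ and $\bar\mu_j$ be any positive numbers with

$$V_j\ge\sum_{l\ge0}\alpha^{-l}\mu_{j,l}^2,\qquad \bar\mu_j\ge\max_{l}\mu_{j,l}.$$

Define the *margin*

$$\delta_j=\sqrt{2\Lambda V_j}+\Lambda\bar\mu_j,\qquad \Lambda=\ln\frac{6r}{1-\alpha}. \tag{8}$$

**Proposition 3 (Rounding Margin).** There is a rounding set on which $|F_je|\le\delta_j$ for all $j$.

*Proof.* Define

$$\lambda_j=\frac1{\bar\mu_j+\sqrt{V_j/(2\Lambda)}},\qquad \psi_{j,l}=\frac{\lambda_j^2\mu_{j,l}^2}{2(1-\lambda_j\bar\mu_j)},\qquad \Psi_j=\frac{\lambda_j^2V_j}{2(1-\lambda_j\bar\mu_j)}.$$

Then $\lambda_j\bar\mu_j<1$, $\sum_l\alpha^{-l}\psi_{j,l}\le\Psi_j$, and $(\Lambda+\Psi_j)/\lambda_j=\delta_j$. Set

$$\omega_{j,0}=\frac{1-\alpha}{2r}\exp(-\Psi_j),\qquad \omega_{j,l+1}=\frac{\exp(\psi_{j,l})}{\alpha}\,\omega_{j,l},\qquad t_{j,l}(e)=\lambda_jF_jA_{cl}^le.$$

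Since $\alpha>\rho(A_{cl})^2$, we can choose $M$ as in (7), scaled so that $\beta<(1-\alpha)/4$. Moreover, $\omega_{j,l}\le\alpha^{-l}$, and $\cosh t_{j,l}(e)-1=O(\|A_{cl}^l\|^2)$ uniformly on $\|e\|_M\le1$. Hence there is $L\ge1$ with

$$\sum_j\omega_{j,L}\big(\cosh t_{j,L}(e)-1\big)\le\frac{1-\alpha}4\qquad\text{whenever }\|e\|_M\le1. \tag{9}$$

With sums over all rows $j$ and over $0\le l<L$, define

$$\begin{aligned}\Phi(e)&=\|e\|_M^2+\sum_{j,l}\omega_{j,l}\big(\cosh t_{j,l}(e)-1\big),\\ \tilde\Phi(e)&=\|e\|_M^2+\beta+\sum_{j,l}\omega_{j,l}\big(\exp(\psi_{j,l})\cosh t_{j,l}(e)-1\big).\end{aligned} \tag{10}$$

*Verification of (6a).* For $|y|\le\lambda_j\mu_{j,l}$, the power series of the logarithm gives

$$y-\ln(1+y)\le\frac{y^2}{2(1-|y|)}\le\psi_{j,l}.$$

Thus $\exp(\pm y)\le\exp(\psi_{j,l})(1\pm y)$, and for every real $t$

$$\cosh(t+y)\le\exp(\psi_{j,l})(\cosh t+y\sinh t).$$

Apply this with $t=t_{j,l}(e)$ and $y=t_{j,l}(B_ww)$, and expand $\|e+B_ww\|_M^2$. This gives (6a).

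*Verification of (6b).* Convexity of the exponential gives $\alpha^{-l}(\exp\psi-1)\le\exp(\alpha^{-l}\psi)-1$. Therefore

$$\sum_l\omega_{j,l}(\exp\psi_{j,l}-1)\le\omega_{j,0}\sum_l\exp\Big(\sum_{i<l}\alpha^{-i}\psi_{j,i}\Big)\big(\exp(\alpha^{-l}\psi_{j,l})-1\big).$$

The right-hand side telescopes and is at most $\omega_{j,0}\exp\Psi_j=(1-\alpha)/(2r)$. Let $e\in E$, so that $\|e\|_M\le1$. Using $t_{j,l}(A_{cl}e)=t_{j,l+1}(e)$, the recursion for the weights and (9), we obtain

$$\tilde\Phi(A_{cl}e)\le\alpha\Phi(e)+\beta+\frac{1-\alpha}4+\frac{1-\alpha}2<1.$$

*Size of $E$.* For $e\in E$ we have $\cosh t_{j,0}(e)\le1+1/\omega_{j,0}$. Since $\omega_{j,0}\le1/2$,

$$\exp(\lambda_j|F_je|)\le3/\omega_{j,0}=\exp(\Lambda+\Psi_j).$$

Hence $|F_je|\le\delta_j$. ∎

**Remark 1.** Suppose $\rho(A_{cl})\le\exp(-1/\tau)$ and $\mu_{j,l}\le\exp(-l/\tau)$. Choosing $\alpha=\exp(-1/\tau)$ allows $V_j=\tau+1$ and $\bar\mu_j=1$, with $\Lambda\le\ln(6r(\tau+1))$. For fixed $r$, the margin is $O(\sqrt{\tau\ln\tau})$. The sum in (5) reaches order $\tau$ whenever $q(\theta_{j,l})$ is comparable to $\exp(-l/\tau)$.

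### D. Resulting Stochastic MPC Algorithm

Quantile invariant schemes can be built with the tools of Robust MPC. Let $\mathbb U\subset\mathbb R^{m_w}$ be nonempty and bounded. Call a scheme *$\mathbb U$-robust* if the candidate of each of its plans is feasible for all $w\in\mathbb U$. The largest $\mathbb U$-robust scheme admissible for $b$ is the familiar tube [4], [16]

$$\mathcal T_{\mathbb U}(b)=\Big\{(x,\mathbf c)\ \Big|\ F_jz_l+D_jc_l\le b_j-\sum_{i<l}\sigma_{\mathbb U}(\theta_{j,i})\ \text{ for all }j,\ l\ge0\Big\}. \tag{11}$$

Robustness follows by substituting the candidate, and maximality follows from the induction in Proposition 1. If the tube is bounded and the right-hand sides have positive limits, finitely many inequalities suffice [16].

To include recursive feasibility, assume that $S^0=\mathcal T_{\mathbb U}(b)$ is bounded and iterate

$$S^{i+1}=\{(x,\mathbf c)\in S^i\mid z_1+B_w\mathbb U\subseteq S^i(\mathbf c^+),\ \ z_1+B_w\mathbb W\subseteq X(S^i)\}. \tag{12}$$

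These sets are nested, compact and convex, so projection commutes with their intersection. Consequently $\mathcal R_{\mathbb U}(b)=\bigcap_iS^i$ is admissible, $\mathbb U$-robust and recursively feasible. By induction, it contains every scheme with these three properties. As with the recursion in [1], finite termination is not guaranteed.

A convex $\mathbb U$-robust scheme is quantile invariant whenever

$$\sigma_{\mathbb U}\ge q. \tag{13}$$

Condition (13) does not require $\mathbb U$ to have large probability. There are three natural choices.

1. If $q$ is convex, then, being positively homogeneous, it is the support function of the *floating body*
$$\mathbb W_\cap=\{w\mid\theta^\top w\le q(\theta)\ \text{ for all }\theta\}.$$
By separation, $\mathbb W_\cap$ is the intersection of all closed convex sets of probability at least $1-\varepsilon_f$. The function $q$ is known to be convex when $w$ has a symmetric log-concave density and $\varepsilon_f\le1/2$ [17], [18].
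2. If $w$ is symmetric and $\varepsilon_f\ge1/2$, then $q\le0$, and $\mathbb U=\{0\}$ suffices.
3. For any distribution and $\varepsilon_f>0$, the conditional value-at-risk of $\theta^\top w$ with tail probability $\varepsilon_f$ is sublinear in $\theta$ and dominates $q$ [19]. It is therefore the support function of a suitable $\mathbb U$.

The algorithm has an offline and an online part.

*Offline:* Choose $\mathbb U$ satisfying (13) and a rounding set $E=\{\Phi\le1\}$ with $Fe\le\delta$ on $E$. Compute $\mathcal R_{\mathbb U}(b-\delta)$.

*Online:* At time $k$, with a weight $\Gamma\succ0$, solve

$$\min_{\mathbf c,\,e}\ \sum_{l=0}^{T-1}\|c_l\|_\Gamma^2\qquad\text{s.t.}\quad(x_k-e,\mathbf c)\in\mathcal R_{\mathbb U}(b-\delta),\quad\Phi(e)\le1, \tag{14}$$

and apply $u_k=Kx_k+c_0^*$.

The free initial offset $e$ is borrowed from tube MPC [5], although $E$ need not be robustly invariant. Rounding adds $n$ variables and one smooth convex constraint. This constraint is quadratic if the ellipsoid (7) is used.

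## IV. Properties of the Rounded Scheme

### A. Optimality up to the Margin

Among the recursively feasible schemes admissible for $b$, let $\mathcal P(b)$ be the union of the persistent ones and $\mathcal Q(b)$ the union of the quantile invariant ones. The properties in Definition 1 are preserved under unions. Thus $X(\mathcal P(b))$ is the largest feasible region of any design with these guarantees.

**Theorem 1 (Main Bounds).** Under Assumption 1, for every $\varepsilon_f\in[0,1)$, every horizon and $\delta$ as in (8),

$$\mathcal Q(b-\delta)\subseteq\mathcal P(b)\subseteq\mathcal Q(b).$$

The same inclusions hold if recursive feasibility is omitted from both definitions.

*Proof.* Lemma 1 gives the second inclusion. The first follows from Propositions 2 and 3, since $S\subseteq S\oplus E$. ∎

**Corollary 1 (Intersection of Confidence Regions).** Suppose in addition that $q$ is convex, as it is for a symmetric log-concave density and $\varepsilon_f\le1/2$.

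1. Every persistent scheme admissible for $b$ lies in $\mathcal T_{\mathbb W_\cap}(b)$, which is the set defined by (5). One such scheme contains $\mathcal T_{\mathbb W_\cap}(b-\delta)$.
2. If $\mathcal T_{\mathbb W_\cap}(b)$ is bounded, then
$$\mathcal R_{\mathbb W_\cap}(b-\delta)\subseteq\mathcal P(b)\subseteq\mathcal R_{\mathbb W_\cap}(b).$$

*Proof.* Since $\sigma_{\mathbb W_\cap}=q$, Propositions 1–3 give part 1 and the first inclusion in part 2.

Let $S$ be quantile invariant, recursively feasible and admissible for $b$. It is bounded by Proposition 1. By (4) and separation, $z_1+B_w\mathbb W_\cap$ lies in the closure of $S(\mathbf c^+)$. Hence the closure $\bar S$ is $\mathbb W_\cap$-robust. It is also admissible, and it is recursively feasible because $X(\bar S)$ is closed. Thus $\mathcal Q(b)\subseteq\mathcal R_{\mathbb W_\cap}(b)$, and Theorem 1 applies. ∎

The margin in Theorem 1 cannot be replaced by any fixed fraction of itself.

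**Theorem 2 (Sharpness of the Margin).** Let $\varepsilon_f\in(0,1/2]$ and $\vartheta\in(0,1)$. There are a system satisfying Assumption 1 with LQ-optimal $K$, a horizon, a bound $b$ and a margin $\delta$ of the form (8) such that

- $X(\mathcal Q(b-\vartheta\delta))=\mathbb R^n$, but
- no nonempty persistent scheme is admissible for $b$.

*Proof.* For a large integer $N$, take $T=N$ and $d=\lceil\exp\sqrt N\rceil$ copies of the system

$$\chi_1^+=w,\qquad \chi_{i+1}^+=\chi_i\quad(1\le i\le N),\qquad p^+=u.$$

Each copy has the hard constraint $|\chi_2+\dots+\chi_{N+1}+p|\le h$. There are no input constraints. For identity cost weights, $K=0$ is LQ-optimal. The $r=2d$ rows of (3) read

$$|\chi_1+\dots+\chi_N+c_0|\le h\qquad\text{in each copy}.$$

The disturbance vector is zero with probability $1-2\varepsilon_f$, uniform on $\{-1,1\}^d$ with probability $3\varepsilon_f/2$, and uniform on $[-1,1]^d$ otherwise. It satisfies Assumption 1. By symmetry, $q\le0$.

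Here $\mu_{j,l}=1$ for $l<N$ and $\mu_{j,l}=0$ otherwise. Choose $\alpha=1-N^{-2}$, $V_j=\sum_{l<N}\alpha^{-l}$ and $\bar\mu_j=1$. Then

$$\delta_j=(1+o(1))\sqrt2\,N^{3/4}.$$

Set $h=\vartheta\delta_j$, so that $b-\vartheta\delta=0$. From any state, the inputs $c_0,\dots,c_{N-1}$ can cancel the nominal sums $\chi_1+\dots+\chi_N$, which vanish after $N$ steps. Thus $\mathcal T_{\{0\}}(0)$ has feasible region $\mathbb R^n$ and is recursively feasible. It is quantile invariant by (13). This proves the first claim.

Suppose that $S\neq\emptyset$ is persistent and admissible for $b$. Following feasible candidates $T$ times gives a plan $(x,0)\in S$. From any plan in $S$, the candidate is feasible for at least one third of the sign vectors. Otherwise its failure probability would exceed $\varepsilon_f$.

Starting at $(x,0)$, at least a fraction $3^{-N}$ of all sequences of $N$ sign vectors therefore keep the successive candidates in $S$. For each such sequence, admissibility bounds all $d$ sums of signs by $h$ in absolute value. Let $\pi$ be the probability that a sum of $N$ independent uniform signs exceeds $h$ in absolute value. Then $(1-\pi)^d\ge3^{-N}$, and hence

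$$d\pi\le N\ln3. \tag{15}$$

Choose an integer $k$ with $2k-N\in(h,h+2]$, and put $t=(2k-N)/N$. The entropy bound for binomial coefficients gives

$$\pi\ge2^{-N}\binom Nk\ge\frac{\exp\big(-N(t^2/2+O(t^4))\big)}{N+1}=\exp\big(-(\vartheta^2+o(1))\sqrt N\big).$$

Since $\vartheta<1$, this contradicts (15) for large $N$. ∎

### B. Asymptotic Stability

Rounding retains the stability guarantee that motivates persistence. The proof uses the argument on consecutive feasible candidates from [1].

Let $K$ be LQ-optimal for weights $Q,R\succ0$, with Riccati solution $P$, and put $\Gamma=R+B^\top PB$. The objective in (14) then differs from that of [1] by terms independent of $\mathbf c$. Let $\mathbb X_\infty$ be the minimal closed robust positively invariant set under $u=Kx$.

**Proposition 4 (Closed-Loop Properties).** Let $S$ be compact, convex, admissible for $b$, recursively feasible and persistent. Suppose $\mathbb X_f\times\{0\}\subseteq S$, where $\mathbb X_f$ is robustly invariant under $u=Kx$ and contains a neighborhood of $\mathbb X_\infty$. Let the controller minimize $\sum_l\|c_l\|_\Gamma^2$ subject to $(x_k,\mathbf c)\in S$.

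Then (2) holds in closed loop for every $x_0\in X(S)$. There is an integer $N_f$, independent of $x_0$, such that

$$\mathbb P\{x_{iN_f}\notin\mathbb X_f\}\le\big(1-(1-\varepsilon_f)^{N_f}\big)^i\qquad\text{for all }i\ge1.$$

Moreover, $\mathbb X_\infty$ is asymptotically stable in probability with region of attraction $X(S)$.

*Proof.* Admissibility and recursive feasibility give (2). On $\mathbb X_f$ the minimizer is $\mathbf c=0$. Hence $\mathbb X_f$ is never left, and within it the distance to $\mathbb X_\infty$ after $k$ steps is at most $\|A_{cl}^k\|$ times its initial value.

The optimal value is bounded by some $\bar J$. It decreases by at least $\|c_0^*\|_\Gamma^2$ whenever the candidate is feasible. Suppose this happens $N_f=N_0N_1$ times in a row. Then one of the $N_1$ blocks of length $N_0$ satisfies $\sum\|c_0^*\|_\Gamma^2\le\bar J/N_1$.

At the end of that block, the state is the sum of three terms: a point of $A_{cl}^{N_0}X(S)$, the response to these values of $c_0^*$, and a disturbance response in $\mathbb X_\infty$. Choosing first $N_0$ and then $N_1$ large makes the first two terms so small that the state lies in $\mathbb X_f$. Conditionally on the past, each such run has probability at least $(1-\varepsilon_f)^{N_f}$. The claims follow. ∎

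For (14), the inclusion $\mathbb X_f\times\{0\}\subseteq S$ holds if $\mathbb U\subseteq\mathbb W$ and $Fx\le b-\delta$ on $\mathbb X_f$.

### C. Limits of Tightening the Right-Hand Sides

We now show that the improvement is not available from a better confidence region. Fix $d\ge1$ and $\nu>0$. For $a\in[1/2,1)$, put

$$\kappa=\frac a{1-a},\qquad \gamma=1-(1-a)^2,\qquad \bar\eta=(1+\nu)\kappa.$$

Consider $d$ independent units, each with a regulated variable $y$ and a slowly decaying load $s$:

$$y^+=y+u+w,\qquad s^+=\gamma s,\qquad w\text{ uniform on }[-1,1]. \tag{16}$$

For $Q=I$ and $R=a(1-a)^{-2}I$, the LQ-optimal feedback is $u=-(1-a)y$, with closed-loop pole $a$. Impose single chance constraints on $\pm y\pm s$ and hard bounds on $u$, such that (3) becomes, in each unit,

$$|ay+c_0|+\gamma|s|\le\bar\eta,\qquad |v_0|\le2\bar\eta.$$

We measure the feasible region by the largest common load,

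$$\ell(S)=\sup\{\bar s\ge0\mid\text{the state with all }y_i=0,\ s_i=\bar s\text{ lies in }X(S)\}.$$

A *product scheme* is a Cartesian product of closed schemes for the individual units. In this example, each state and input row involves a single unit, as does each facet of the maximal terminal set of [1]. Every choice of tightened right-hand sides therefore gives a product scheme.

**Theorem 3 (Loss of Existing Designs).** Let $\varepsilon_f\in[0,1/2]$ and $\varepsilon_d=1-(1-\varepsilon_f)^{1/d}$. For (16), the following hold as $a\to1$, uniformly in $T$.

1. Every admissible persistent scheme has $\ell(S)\le(\nu+2\varepsilon_f+o(1))\kappa$.
2. The rounded scheme (14) attains this bound and satisfies the hypotheses of Proposition 4.
3. Every admissible persistent product scheme has $\ell(S)\le(\nu+2\varepsilon_d+o(1))\kappa$. So does every admissible $\mathbb W_f$-robust scheme, for any $\mathbb W_f\subseteq\mathbb W$ of probability at least $1-\varepsilon_f$.

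*Proof.* *Part 1.* The $1-\varepsilon_f$ quantile of one disturbance component is $1-2\varepsilon_f$. Averaging (5) over the two signs of $y$ in one unit gives

$$\gamma^{l+1}s\le\bar\eta-(1-2\varepsilon_f)\kappa(1-a^l).$$

For $l=\lceil\kappa^{3/2}\rceil$, we have $a^l\to0$ and $\gamma^{l+1}\to1$. This proves the bound.

*Part 2.* Since $q$ is sublinear, $\mathbb U=(1-2\varepsilon_f)[-1,1]^d$ satisfies (13). All rows have $\mu_{j,l}\le a^{l+1}$. With $\alpha=\gamma\ge a$, we may take $V_j=\kappa$ and $\bar\mu_j=1$. The common margin is then

$$\delta_0=\sqrt{2\Lambda\kappa}+\Lambda=o(\kappa),\qquad \Lambda=\ln\big(36d(\kappa+1)^2\big).$$

The tube $\mathcal T_{\mathbb U}(b-\delta)$ is bounded. Call a load $s$ *allowed* if

$$\gamma^{l+1}|s|\le\bar\eta-\delta_0-(1-2\varepsilon_f)\kappa(1-a^l)\qquad\text{for all }l\ge0.$$

Every plan in the tube has allowed loads. All its successors have allowed loads and $|y_i|\le\bar\eta+1$.

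Conversely, at such a state choose $c_0=-ay$ and $c_l=0$ for $l\ge1$ in each unit. Then $v_0=-y$, and all later nominal inputs and regulated variables vanish. This plan lies in the tube once $\bar\eta+1\le2\bar\eta-\delta_0$. Hence the tube is recursively feasible and equals $\mathcal R_{\mathbb U}(b-\delta)$. Every load with $|s|\le(\nu+2\varepsilon_f)\kappa-\delta_0$ is allowed, which gives the stated value of $\ell$.

Finally, $\mathbb X_\infty=\{|y_i|\le\kappa+1,\ s=0\}$. The box $\mathbb X_f=\{|y_i|\le\kappa+2,\ |s_i|\le1\}$ is a robustly invariant neighborhood of it. For $a$ close to $1$, this box satisfies $Fx\le b-\delta$. Propositions 2 and 4 therefore apply.

*Part 3.* Let $S=\prod_iS_i$ be nonempty and persistent. Let $p_i$ be the infimum, over plans in $S_i$, of the probability that the candidate lies in $S_i$. Independence gives $\prod_ip_i\ge1-\varepsilon_f$. Hence some $p_i\ge1-\varepsilon_d$. Apply part 1 to that unit at level $\varepsilon_d$.

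An admissible $\mathbb W_f$-robust scheme lies in $\mathcal T_{\mathbb W_f}(b)$, which is itself an admissible persistent product scheme. ∎

Recursively feasible tubes correspond to $\varepsilon_f=0$ and give $\ell\sim\nu\kappa$. The best possible gain over them is asymptotically $2\varepsilon_f\kappa$. Tightening right-hand sides gains at most

$$2\varepsilon_d\kappa\le\frac{2\kappa}{d}\ln\frac1{1-\varepsilon_f}.$$

For $\nu=1/d$ and $a$ sufficiently close to $1$, the ratio of feasible loads exceeds $0.8\,\varepsilon_fd$.

### D. Discussion: Scope of the Bounds

The lower bounds concern the shifted candidate for a fixed $K$, with persistence required of every feasible plan. They do not restrict controllers whose stability is proved by other means.

For fast closed loops, the margin can exceed the saving in tightening. Also, Theorem 2 is a worst-case statement whose disturbance has atoms. It does not exclude a smaller margin for particular distributions.

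## V. Gaussian Disturbances and Numerical Example

### A. Gaussian Disturbances

Lemma 1 and Proposition 1 do not use boundedness when $\varepsilon_f>0$. For Gaussian disturbances, the upper bound also holds, with standard deviations in place of amplitudes. Robust recursive feasibility is not claimed in this case. Persistence gives feasibility at the next step with probability at least $1-\varepsilon_f$.

**Proposition 5 (Gaussian Case).** Let $w\sim\mathcal N(0,I)$ and $\varepsilon_f\in(0,1/2]$. Let $\zeta$ be the standard normal $1-\varepsilon_f$ quantile, so that $\mathbb W_\cap$ is the Euclidean ball of radius $\zeta$. Then part 1 of Corollary 1 holds with

$$\delta_j=\sqrt{2\Lambda V_j}\qquad\text{for any positive }V_j\ge\sum_{l\ge0}\alpha^{-l}\|\theta_{j,l}\|^2.$$

*Proof.* We use two published facts. An integrable convex function of a Gaussian vector is at most its mean with probability at least $1/2$ [20]. The $\zeta$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-\varepsilon_f$ [21].

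In the construction (10), take

$$\lambda_j=\sqrt{2\Lambda/V_j},\qquad \psi_{j,l}=\tfrac12\lambda_j^2\|\theta_{j,l}\|^2,\qquad \Psi_j=\Lambda,\qquad \beta=\mathbb E\|B_ww\|_M^2.$$

The proofs of (6b) and of $|F_je|\le\delta_j$ are unchanged. In addition, $\mathbb E\,\Phi(e+B_ww)=\tilde\Phi(e)$.

For $e_0\in E$, the first fact shows that $\{w'\mid A_{cl}e_0+B_ww'\in E\}$ has probability at least $1/2$. By the second fact, with probability at least $1-\varepsilon_f$ we can write $w=w'+w''$, with $w'$ in this set and $w''\in\mathbb W_\cap$. The offset absorbs $w'$ and the tube absorbs $w''$. Thus $\mathcal T_{\mathbb W_\cap}(b-\delta)\oplus E$ is persistent and admissible for $b$. The converse is Proposition 1. ∎

### B. Numerical Example

Consider $d$ independent loops $y^+=ay+c+w$ with standard Gaussian disturbances, the rows $|ay+c_0|\le\bar\eta$, and $\varepsilon_f=0.2$. We ask for the smallest $\bar\eta$ that admits a nonempty persistent scheme.

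With $\kappa=a/(1-a)$, Proposition 1 requires $\bar\eta\ge\zeta\kappa$. By Proposition 5, $\bar\eta=\zeta\kappa+\delta_j$ suffices. We use $\alpha=1-(1-a)/5$ and $V_j=a^2/(1-a^2/\alpha)$. For product schemes, the argument of Theorem 3 requires $\bar\eta\ge\zeta_d\kappa$, where $\zeta_d$ is the standard normal $1-\varepsilon_d$ quantile. The table evaluates these three formulas.

| $a$ | $d$ | Necessary for any scheme | Sufficient with rounding | Necessary for product schemes |
|---|---|---|---|---|
| 0.5 | 10 | 0.84 | 3.1 | 2.0 |
| 0.9 | 10 | 7.5 | 16.6 | 18.1 |
| 0.99 | 10 | 83 | 118 | 199 |
| 0.99 | 1000 | 83 | 125 | 347 |

The bounds show no benefit for the fast loop. In the other three cases, rounding needs less room than every product scheme.

## VI. Conclusions and Future Work

Up to a margin that is sharp in the worst case, keeping the candidate solution feasible with probability $1-\varepsilon_f$ costs no more than single chance constraints at the same level. For symmetric log-concave disturbances and $\varepsilon_f\le1/2$, this determines how far the tightening of [1] can be reduced: its confidence region can be replaced by the intersection of all closed convex confidence regions. Rounding achieves this with one additional convex constraint and preserves robust recursive feasibility.

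Two questions remain open. The first is whether smooth floating bodies permit a margin of smaller order. The second is how much can be gained by requiring persistence only of optimal plans.
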